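\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sm}{\mathfrak{S}_m}
\DeclareMathOperator{\gen}{gen}

\title{Topological obstructions to teacher-independent initialization\\
with applications to deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a neural network can be initialized once and for all so that
training on the population risk recovers every teacher network of a given size.
The answer is governed by the Schwarz genus of the family of teachers. For one
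hidden layer, we find the exact trade-off between width and number of restarts
for procedures that depend continuously on the teacher. If the teacher has $m$
neurons in a hemisphere of $\R^d$ and $m$ is a prime power, the least width for
a single run is $(d-1)(m-1)+1$. Width cannot replace restarts when fast
convergence is required. At any width, and at any depth for tanh networks,
gradient flow needs at least as many restarts as the genus to converge faster
than every power of time. Hence no initialization gives continuous-time
stochastic gradient descent an exponential rate that is uniform over teachers
and small step sizes.
\end{abstract}

\section{Introduction}

Convergence theorems for stochastic gradient descent ({\sc sgd}) on nonconvex
problems usually require a good starting point. Such a theorem is most useful
when the starting point can be chosen without knowing the function to be
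learned. In this paper we study when that is possible.

Let $X$ be a random input in $\R^d$, and let $\beta(w,\cdot)$ be a network with
parameter $w\in\R^D$, called the \emph{student}. The labels come from a
\emph{teacher} network $h_u$, where $u$ is an unknown member of a family
$\Theta$. The population risk is
\[
f_u(w)=\E\big[(\beta(w,X)-h_u(X))^2\big].
\]
Continuous-time {\sc sgd} with step size $\eta$ is the diffusion
\begin{equation}\label{sde}
dw_t=-\nabla f_u(w_t)\,dt+\sqrt\eta\,\sigma_u(w_t)\,dB_t,
\end{equation}
where $B$ is a Brownian motion and $\sigma_u(w)$ is the positive semidefinite
square root of the covariance of $\nabla(\beta(w,X)-h_u(X))^2$. For $\eta=0$
this is gradient flow.

\citet{C} proved that gradient flow converges exponentially fast under a local
Polyak--\L{}ojasiewicz (PL) condition. For finitely many linearly independent
inputs, he found an initialization of a deep network that works for all bounded
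labels. \citet{LN} extended the criterion to \eqref{sde} and proposed the same
initialization for the population risk, with a rate that does not depend on the
teacher. This suggests a question. \emph{Can any initialization serve all
teachers? If not, how many are needed, and how far does a wider student reduce
their number?}

There is a simple reason to expect an obstruction. Move two neurons of the
teacher continuously until they have exchanged places. The teacher now computes
the function it started with, so training returns the same student as before. A
student neuron that had followed one of the two teacher neurons would have to
be in two places at once. A wider student can avoid the contradiction by passing
the teacher neuron from one of its own neurons to another.

We make both parts of this observation quantitative. Theorem \ref{t1} shows
that runs of widths $M_1,\dots,M_R$ can learn all teachers of width $m$
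continuously if and only if $\sum_k(M_k-m+1)$ is at least the Schwarz genus of
$\Theta$. For a single run this forces overparametrization by a factor of order
$d$, even for orthonormal teachers with $m\le d/2$. Theorem \ref{t2} shows that
gradient flow cannot pass a teacher neuron along while converging quickly.

Section \ref{sec:prel} contains the assumptions and the topological background,
and Section \ref{sec:main} the two main theorems. Earlier work is discussed in
Section \ref{sec:lit}. Section \ref{sec:app} draws the consequences for
\eqref{sde}, and Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries and assumptions}\label{sec:prel}

\subsection{Notation}

The student is a feedforward network of depth $L\ge2$ with activation $v$,
\[
\beta(w,x)=W_L\,v\big(\cdots W_2\,v(W_1x+b_1)+b_2\cdots\big)+b_L,
\]
in which all weights and biases are trained. The rows of $W_1$ are
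$\omega_1,\dots,\omega_M$, and we call $M$ the \emph{width}. The other hidden
layers have arbitrary sizes. When $L=2$ we write
\[
\beta(w,x)=c_0+\sum_{i=1}^M a_i\,v(\omega_i\cdot x+c_i).
\]
A teacher is a tuple $u=(u_1,\dots,u_m)$ of $m\ge2$ unit vectors in $\R^d$. It
computes the depth-$L$ network
\[
h_u(x)=\underbrace{v\circ\dots\circ v}_{L-2}\Big(\sum_{j=1}^m v(u_j\cdot x)\Big).
\]
The symmetric group $\Sm$ permutes the $u_j$ and leaves $h_u$ unchanged. The
words \emph{invariant} and \emph{equivariant} refer to this group, and
equivariant maps are understood to be continuous.

Gradients $\nabla$ and Hessians $Hf_u$ are taken with respect to $w$. The
gradient flow of $f_u$ from $w_0$ is denoted by $\phi_t(u,w_0)$. It exists for
all $t\ge0$, since the Cauchy--Schwarz inequality gives
\begin{equation}\label{length}
\int_t^{t+s}\|\dot\phi_\tau\|\,d\tau\le\sqrt{s\,f_u(\phi_t)}.
\end{equation}
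The positive constants $c$ and $C$ may change from line to line.

\subsection{Assumptions}

The following three assumptions are in force throughout.

\begin{assumption}\label{aX}
$X$ is bounded, and its law dominates a positive multiple of Lebesgue measure
on some ball.
\end{assumption}

\begin{assumption}\label{av}
Either $L=2$ and $v$ is real analytic on $\R$ and not a polynomial, or $L\ge2$
is arbitrary and $v=\tanh$.
\end{assumption}

\begin{assumption}\label{aT}
$\Theta$ is a nonempty invariant set of teachers, and there is
$\delta\in(0,\pi/4]$ such that $|u_j\cdot u_l|\le\cos2\delta$ for all
$u\in\Theta$ and $j\ne l$.
\end{assumption}

In particular, $f_u(w)$ is real analytic in $(u,w)$. The next lemma says that a
successful student must contain the directions of the teacher. Part (b) requires
no bound on the student's weights, so it also covers trajectories that escape
to infinity.

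\begin{lemma}\label{ident}
\textnormal{(a)} If $u\in\Theta$ and $f_u(w)=0$, then every $u_j$ is parallel to
a nonzero row $\omega_i$.

\textnormal{(b)} Let $L=2$. For every $M$ there is $\epsilon>0$ such that,
whenever $u\in\Theta$ and $f_u(w)<\epsilon$, for every $j$ there is $i$ with
$|\omega_i\cdot u_j|>\|\omega_i\|\cos\delta$.
\end{lemma}

\subsection{Preliminaries on the Schwarz genus}

Let $\Sm$ act freely on a metric space $\Theta$. An open subset is
\emph{orderable} if it is the disjoint union of the $m!$ translates of an open
set. For teachers, this means that the neurons can be numbered continuously.
The \emph{genus} $\gen(\Theta)$ is the least number of orderable open sets that
cover $\Theta$. We use three standard properties; see \citet{Sch} and
\citet[Section 6.2]{Mat}.
\begin{itemize}
\item[(G1)] If there is an equivariant map $\Theta\to\Theta'$, then
$\gen(\Theta)\le\gen(\Theta')$. The genus is subadditive over covers by open
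invariant sets.
\item[(G2)] A finite free $\Sm$-cell complex of dimension $n$ has genus at most
$n+1$.
\item[(G3)] If $\gen(\Theta)\le n+1$, then $\Theta$ maps equivariantly to every
nonempty $(n-1)$-connected $\Sm$-space.
\end{itemize}

For $M\ge m$, let $\mathcal D(M,m)$ be the set of $m\times M$ matrices whose
rows are probability vectors with pairwise disjoint supports. Such a matrix
distributes each teacher neuron among student neurons, with no student neuron
used twice. The group $\Sm$ acts freely by permuting rows. We need two
published results.
\begin{itemize}
\item[(T1)] \citep{BSS} $\mathcal D(M,m)$ is a finite free $\Sm$-cell complex of
dimension $M-m$, and it is $(M-m-1)$-connected.
\item[(T2)] \citep{BZ} Let $k\ge2$. The space $F(\R^k,m)$ of $m$-tuples of
distinct points of $\R^k$ has a finite $\Sm$-cell complex of dimension
$(k-1)(m-1)$ as an equivariant deformation retract. If $m$ is a prime power,
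there is no equivariant map from $F(\R^k,m)$ to the unit sphere of $V^{k-1}$,
where $V=\{y\in\R^m:\sum_jy_j=0\}$.
\end{itemize}
The last assertion goes back to \citet{Vas} for $k=2$; see also \citet{KHA}.

Our two main examples are the family $\mathcal O$ of orthonormal $m$-tuples,
and the family $\mathcal H_\delta$ of $m$-tuples in a fixed open hemisphere
with $|u_j\cdot u_l|<\cos2\delta$ for $j\ne l$. Both are real analytic
manifolds.

\begin{lemma}\label{genus}
\textnormal{(a)} If $m\le d$, then
$\gen(\mathcal O)\ge\lfloor m/2\rfloor(d-m)+1$.

\textnormal{(b)} Let $d\ge3$ and let $q$ be the largest prime power not
exceeding $m$. For all small $\delta$,
\[
(d-2)(q-1)+1\le\gen(\mathcal H_\delta)\le(d-2)(m-1)+1,
\]
and $\mathcal H_\delta$ has a compact invariant subset of the same genus.
\end{lemma}

\section{Width, restarts, and rates of convergence}\label{sec:main}

A \emph{continuous learner} of width $M$ is a continuous invariant map from
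$\Theta$ to the parameters of a student of width $M$. Invariance holds for any
procedure that sees the teacher only through the function $h_u$. One example is
$u\mapsto\phi_t(u,w_0)$. Another is the output of finitely many steps of
discrete {\sc sgd}, for any step sizes and any fixed realization of the inputs.

\begin{theorem}\label{t1}
Let $L=2$ and $M_1,\dots,M_R\ge m$. The following are equivalent.
\begin{itemize}
\item[\textnormal{(i)}] $\sum_{k=1}^R(M_k-m+1)\ge\gen(\Theta)$.
\item[\textnormal{(ii)}] There are continuous learners $w^1,\dots,w^R$ of widths
$M_1,\dots,M_R$ such that $\min_kf_u(w^k(u))=0$ for all $u\in\Theta$.
\item[\textnormal{(iii)}] For every $\epsilon>0$ there are continuous learners of
these widths such that $\min_kf_u(w^k(u))<\epsilon$ for all $u\in\Theta$.
\end{itemize}
If $\Theta$ is compact and \textnormal{(i)} fails, then there is $\epsilon>0$
such that, for any initializations $w_0^1,\dots,w_0^R$ of these widths, some
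teacher $u\in\Theta$ satisfies
\[
f_u(\phi_t(u,w_0^k))\ge\epsilon\qquad\text{for all $k$ and all $t\ge0$.}
\]
\end{theorem}

Thus the least width at which a single run can succeed is $m-1+\gen(\Theta)$.
For $\mathcal H_\delta$ with $d\ge3$, $\delta$ small, and $m$ a prime power,
this width is exactly
\[
(d-1)(m-1)+1.
\]
For orthonormal teachers it is at least $m+\lfloor m/2\rfloor(d-m)$. In both
cases $m$ neurons suffice to represent each individual teacher.

The second theorem concerns fast convergence. Its conclusion does not involve
the widths.

\begin{theorem}\label{t2}
Suppose that $\Theta$ is a real analytic submanifold of $(\R^d)^m$. Let
$w_0^1,\dots,w_0^R$ be initializations of students of depth $L$ and arbitrary
widths. Let $\psi:[0,\infty)\to[0,\infty)$, and assume that for every
$u\in\Theta$ there is $k$ such that
\begin{equation}\label{rate}
f_u(\phi_t(u,w_0^k))\le\psi(t)\qquad\text{for all }t\ge0.
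\end{equation}
Then $R\ge\gen(\Theta)$ in each of the following cases.
\begin{itemize}
\item[\textnormal{(a)}] $\psi(t)=O(t^{-\kappa})$ for every $\kappa>0$.
\item[\textnormal{(b)}] $\psi(t)=o(t^{-2})$, $L=2$, $v=\tanh$, and each $w_0^k$
lies outside a Lebesgue null set that does not depend on $\psi$.
\end{itemize}
\end{theorem}

The main step in (a) is to show that fast convergence makes the limit of the
flow an analytic function of the teacher. A student neuron that follows a
teacher neuron on an open set must then keep following it.

\begin{remark}(On Chatterjee's criterion.)
Suppose that $\|\nabla f_u\|^2\ge\alpha f_u$ on the ball of radius $r$ around
$w_0$, and that $4f_u(w_0)<\alpha r^2$. \citet{C} shows that
$f_u(\phi_t)\le e^{-\alpha t}f_u(w_0)$. By Theorem \ref{t2}, at least
$\gen(\Theta)$ centers $w_0$ are needed to verify this criterion for all
teachers with a common $\alpha>0$. For $\mathcal H_\delta$ with $d$ and $m$
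large, that is about one center for each parameter of the teacher.
\end{remark}

\begin{remark}(On depth in Theorem \ref{t1}.)
If $\Theta$ is compact and the weights are confined to a fixed bounded set,
then Lemma \ref{ident}(b) follows from part (a) by compactness. Under this
restriction, the proof that (iii) implies (i) also applies to deep tanh
networks.
\end{remark}

\begin{remark}(On the scope of the results.)
Both theorems concern the worst teacher for given initializations. They do not
rule out that a random initialization learns a fixed teacher almost surely.
Theorem \ref{t1} is sharp within the class of continuous learners. We do not
know whether gradient flow attains its bound, and we prove no uniform upper
bound matching the exponent $2$ of Theorem \ref{t2}(b).
\end{remark}

\section{Related literature}\label{sec:lit}

\citet{Sma} introduced the genus as a lower bound on the number of branches of
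an algorithm that finds all roots of a polynomial, and \citet{Vas} sharpened his
estimate. The case $M_k=m$ of Theorem \ref{t1} is their argument with neurons in
place of roots. In machine learning, \citet{DLS} use related obstructions to
rule out continuous canonical orderings of point clouds. What is new here is the
treatment of students wider than the teacher, which need not determine any
ordering, and the link with rates of convergence.

\citet{KKV} show that best approximation by networks of a given width cannot be
chosen continuously on a whole function space. Their targets include functions
that the network cannot represent, while all of ours are representable. The
bounds of \citet{DHM} for continuous parameter selection count parameters, and
for our families they cannot force a width larger than order $m$.

For a fixed teacher, mild overparametrization is known to help. \citet{Sim}
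prove that one extra neuron connects the permuted copies of a global minimum,
which corresponds to the connectedness of $\mathcal D(m+1,m)$. \citet{Mar}
recover teachers in experiments with students about four times as wide, and
\citet{San} study how the success rate depends on the geometry of the teacher.
Theorem \ref{t1} shows that no factor independent of $d$ suffices for a
guarantee over all teachers.

Overparametrization is also known to slow convergence. \citet{SYS} show that it
can destroy the PL condition. \citet{RWR} find a $t^{-2}$ decay for soft
committee machines, and \citet{XD} prove a $t^{-3}$ rate for learning one ReLU
neuron. These works analyze specific models with Gaussian inputs. Theorem
\ref{t2}(a) gives a worst-case polynomial bound for every initialization, width,
and input law satisfying Assumption \ref{aX}, and for tanh at every depth.

Several of our tools are classical. Separating ridge functions by finite
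differences is standard \citep{Pin}, and locating the first layer through
complex singularities is due to \citet{Fef}. Lemma \ref{fast} is a slow--fast
alternative of the kind proved by \citet{GGH}. Lemma \ref{chart} adapts the
approach of \citet{Irw} to stable manifolds. The fact that all neurons are
transported by one vector field is used by \citet{CB}, and \citet{YPCZ} study
how it prevents neurons from merging.

\section{Application to deep neural networks}\label{sec:app}

We now return to the diffusion \eqref{sde} and take $\Theta=\mathcal O$, so that
every teacher has orthonormal neurons.

\begin{corollary}\label{cor}
Let $2\le m<d$ and $M\ge m$. Let $w_t$ solve \eqref{sde} from an arbitrary point
$w_0$.
\begin{itemize}
\item[\textnormal{(a)}] If $L=2$ and $M<m+\lfloor m/2\rfloor(d-m)$, then there
are $u\in\mathcal O$ and $\epsilon>0$ such that, for every $T$,
\[
\lim_{\eta\to0}\P\big(f_u(w_t)>\epsilon\text{ for all }t\le T\big)=1.
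\]
\item[\textnormal{(b)}] For every width, and every depth allowed by Assumption
\ref{av}, there are $\kappa<\infty$, times $t_n\to\infty$, and teachers
$u^n\in\mathcal O$ such that, when training on $u^n$,
\[
\lim_{\eta\to0}\P\big(f_{u^n}(w_{t_n})>t_n^{-\kappa}\big)=1.
\]
If $L=2$ and $v=\tanh$, then for almost every $w_0$ one may take any
$\kappa>2$.
\end{itemize}
\end{corollary}

In particular, there are no constants $C,c,p>0$ such that
\begin{equation}\label{nogo}
\P\big(f_u(w_t)\le Ce^{-ct}\big)\ge p
\qquad\text{for all $u\in\mathcal O$, all $t\ge0$, and all small $\eta$.}
\end{equation}

\begin{remark}(On \citealp{LN}.)
The neural network theorem in Section 5 of that paper would imply \eqref{nogo}
for tanh networks, so it cannot hold as stated. Its proof bounds the tangent
kernel from below using the smallest eigenvalue of the normalized $n\times n$
Gram matrix of $n$ inputs, and identifies the limit of this eigenvalue with
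$\lambda_{\min}(\E[XX^\top])$. However, the eigenvalue is zero once $n>d$.
Corollary \ref{cor} shows that the statement cannot be restored by changing the
initialization or widening the student. This does not bear on the general
convergence criterion of \citet{LN}, or on the network theorem of \citet{C},
whose finitely supported inputs fall outside Assumption \ref{aX}.
\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{ident}]
We begin with (b). Let $B_\rho(x_0)$ be the ball of Assumption \ref{aX}, put
$n=M+m-1$, and write $\Delta_\tau g=g(\cdot+\tau)-g$. Since
$s^{-n}\Delta_s^nv\to v^{(n)}\not\equiv0$ as $s\to0$, we can fix $s>0$ with
$\Delta_s^nv\not\equiv0$ and $ns/\sin\delta\le\rho/2$.

Suppose that the conclusion fails for some $j$. Then each of the $n$ vectors
$\xi$ in the list $(\omega_i)_{i\le M}$, $(u_l)_{l\ne j}$ satisfies
$|\xi\cdot u_j|\le\|\xi\|\cos\delta$. A suitable multiple $\tau_\xi$ of the
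projection of $u_j$ onto $\xi^\perp$ therefore has
\[
\tau_\xi\cdot\xi=0,\qquad \tau_\xi\cdot u_j=s,\qquad
\|\tau_\xi\|\le s/\sin\delta.
\]
The product of the $n$ commuting operators $\Delta_{\tau_\xi}$ annihilates the
student and every term of $h_u$ except the $j$th. It thus maps
$h_u-\beta(w,\cdot)$ to $(\Delta_s^nv)(u_j\cdot x)$, and so
\[
\int_{B_{\rho/2}(x_0)}\big|(\Delta_s^nv)(u_j\cdot x)\big|^2dx
\le4^n\int_{B_\rho(x_0)}|h_u(x)-\beta(w,x)|^2dx\le Cf_u(w).
\]
The left side is continuous in the unit vector $u_j$, and positive by
analyticity. It is therefore bounded away from zero, which proves (b). Since
$\delta$ may be decreased at will, (a) follows when $L=2$.

Now let $v=\tanh$ and $f_u(w)=0$. By analyticity, $\beta(w,\cdot)=h_u$ on
$\R^d$. Each first-layer neuron of either network with a nonzero weight vector
has a hyperplane on which its pre-activation vanishes. Choose a real line
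$z\mapsto x_1+ze$ that crosses all these hyperplanes, and crosses distinct ones
at distinct points. Let $z$ range over $\mathbb C$. The poles of $\tanh$ form
the set $\mathcal P=i\pi(\mathbb Z+\frac12)$. Hence the real part of every pole
of a first-layer neuron is the value of $z$ at which the line crosses its
hyperplane.

Let $E_1$ be the set of poles of the student's first-layer neurons. Obtain
$E_{\ell+1}$ from $E_\ell$ by adding the points outside $E_\ell$ at which some
pre-activation of layer $\ell+1$ lies in $\mathcal P$. Inductively, $E_\ell$ is
closed and countable, so its complement is connected. The pre-activations of
layer $\ell+1$ are holomorphic on that complement and real on $\R$, so none is
identically equal to a point of $\mathcal P$. Consequently, every accumulation
point of $E_{\ell+1}$ lies in $E_\ell$. The student is holomorphic outside
$E_{L-1}$.

For the teacher, let $g_1(z)=\sum_j\tanh(u_j\cdot(x_1+ze))$ and
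$g_{\ell+1}=\tanh g_\ell$. These functions are also holomorphic outside closed
countable sets. By the identity theorem, the poles of $g_{L-1}$ lie in
$E_{L-1}$. Near a pole, $g_\ell$ takes all sufficiently large values, including
infinitely many in $\mathcal P$. Each pole of $g_\ell$ is thus an accumulation
point of poles of $g_{\ell+1}$. By downward induction, the poles of $g_1$ lie in
$E_1$. The terms of $g_1$ have poles with different real parts, so none cancel.
By the choice of the line, each hyperplane $u_j^\perp$ is then the hyperplane of
a student neuron.
\end{proof}

\begin{proof}[Proof of Lemma \ref{genus}]
(a) Let $s=\lfloor m/2\rfloor$ and fix orthonormal vectors
$e_1,\dots,e_{m-s}$. Their orthogonal complement has dimension $n=d-m+s$. Let
$\mathcal F$ be the manifold of $s$-tuples of mutually orthogonal lines in this
complement. If the lines are spanned by unit vectors $z_1,\dots,z_s$, associate
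with them the unordered teacher with neurons $(e_j\pm z_j)/\sqrt2$, $j\le s$,
together with $e_{s+1}$ when $m$ is odd.

A continuous numbering of the neurons selects a sign for every $z_j$. Hence
$\mathcal F$ is covered by $\gen(\mathcal O)$ open sets on which all $s$
tautological line bundles are trivial. Let
$\chi_1,\dots,\chi_s\in H^1(\mathcal F;\mathbb Z_2)$ be their Stiefel--Whitney
classes. They vanish on each of these sets, so every product of
$\gen(\mathcal O)$ of them, with repetitions allowed, is zero. On the other
hand, $\mathcal F$ is an iterated projective bundle, and the Leray--Hirsch
theorem gives $\chi_1^{n-1}\chi_2^{n-2}\cdots\chi_s^{n-s}\ne0$. Therefore
$\gen(\mathcal O)>\sum_{j\le s}(n-j)\ge s(d-m)$.

(b) Identify the hemisphere with $\R^{d-1}$. For small $\delta$, the set
$\mathcal H_\delta$ contains the compact retract of (T2). By (G1), the retract,
$\mathcal H_\delta$, and $F(\R^{d-1},m)$ then have the same genus. Put
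$N=(d-2)(m-1)$. By (G2), this genus is at most $N+1$. The sphere in (T2) has
dimension $N-1$, so for a prime power $m$ the genus exceeds $N$ by (G3). For
general $m$, let $q$ points move in an open ball and fix the others outside it.
A numbering of all the points induces one of the moving points, so the genus is
at least that of $F(\R^{d-1},q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Clearly (ii) implies (iii). Assume (iii), and take $\epsilon$ so small that
Lemma \ref{ident}(b) applies to all the widths $M_k$. The open invariant sets
$V_k=\{u:f_u(w^k(u))<\epsilon\}$ cover $\Theta$. For $u\in V_k$, use the
first-layer rows of $w^k(u)$ to form the $m\times M_k$ matrix with entries
\[
\big(|\omega_i(u)\cdot u_j|-\|\omega_i(u)\|\cos\delta\big)_+ .
\]
No row vanishes, by the lemma. No column has two nonzero entries, by Assumption
\ref{aT}. Normalizing the rows gives an equivariant map
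$V_k\to\mathcal D(M_k,m)$. By (T1), (G2), and (G1), we have
$\gen(V_k)\le M_k-m+1$, and (i) follows by subadditivity.

Assume (i). By grouping the sets of a minimal orderable cover, write $\Theta$ as
a union of open invariant sets $V_k$ with $\gen(V_k)\le M_k-m+1$. By (T1) and
(G3), there is an equivariant map
$u\mapsto(\pi_{ji}(u))$ from $V_k$ to $\mathcal D(M_k,m)$. Put
$\theta=1/(2M_k)$, set all biases to zero, and define
\[
\omega_i=\sum_{j=1}^m\min\{1,\pi_{ji}/\theta\}\,u_j,\qquad
a_i=\sum_{j=1}^m\frac{(\pi_{ji}-\theta)_+}{\sum_{i'}(\pi_{ji'}-\theta)_+}.
\]
The denominators are positive, since each row has an entry of size at least
$2\theta$. These functions are continuous and invariant. If $a_i\ne0$, then
$\pi_{ji}>\theta$ for exactly one $j$, and $\omega_i=u_j$. For each $j$, the
corresponding $a_i$ sum to one. The student therefore equals $h_u$ on $V_k$.

To extend these learners to $\Theta$, take an invariant partition of unity
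$(\rho_k)$ with supports in the sets $V_k$. Multiply the parameters of the $k$th
learner by $\min\{1,R\rho_k\}$, and set them to zero outside $V_k$. At every $u$
one of the factors equals one, which proves (ii).

Finally, suppose that $\Theta$ is compact and (i) fails, and take an $\epsilon$
for which (iii) fails. For every $t$, the compact set
$\{u:\min_kf_u(\phi_t(u,w_0^k))\ge\epsilon\}$ is nonempty. These sets decrease
with $t$, so they have a common point.
\end{proof}

The proof of Theorem \ref{t2} needs two lemmas on the flow near a zero $w^*$ of
a risk $f_{u^*}$. Write
\[
G(w)=2\E\big[\nabla\beta(w,X)\nabla\beta(w,X)^\top\big],\qquad
H=Hf_{u^*}(w^*)=G(w^*).
\]
The matrix $H$ is nonzero because $\partial\beta/\partial b_L=1$. Let $\lambda$
be its smallest positive eigenvalue, and let $P$ be the orthogonal projection
onto its kernel. On bounded sets,
\begin{equation}\label{bounds}
\|\nabla f_u\|+\|Hf_u-G\|\le C\sqrt{f_u}.
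\end{equation}

\begin{lemma}\label{fast}
Suppose that a gradient flow satisfies $f_{u^*}(\phi_t)=o(t^{-2})$. Then it
converges to a zero $w^*$ of $f_{u^*}$, and
$\|\phi_t-w^*\|+\|\dot\phi_t\|=O(e^{-\lambda't})$ for every $\lambda'<\lambda$.
\end{lemma}

\begin{proof}
Summing \eqref{length} over the intervals $[2^nt,2^{n+1}t]$ shows that the flow
converges, with $\|\phi_t-w^*\|=o(t^{-1/2})$. For a unit vector $\xi\in\ker H$
we have $\xi\cdot\nabla\beta(w^*,X)=0$ almost surely, and hence
\[
\xi^\top G(\phi_t)\xi\le C\|\phi_t-w^*\|^2=o(1/t).
\]
By the min--max principle, the lowest $\dim\ker H$ eigenvalues of $G(\phi_t)$
are $o(1/t)$. The others are at least $\lambda-o(1)$. Let $P_t$ be the spectral
projection of the first group. The spectral gap and \eqref{bounds} give
$\|\dot P_t\|\le C\|\dot\phi_t\|=o(1/t)$.

Put $\alpha=\|P_t\dot\phi_t\|^2$ and $\zeta=\|(I-P_t)\dot\phi_t\|^2$. From
$\ddot\phi=-Hf_{u^*}(\phi)\dot\phi$ and \eqref{bounds}, we obtain
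\[
|\dot\alpha|\le o(1/t)(\alpha+\zeta),\qquad
\dot\zeta\le-(2\lambda-o(1))\zeta+o(1/t)(\alpha+\zeta).
\]
Suppose that $\alpha>\zeta$ at some sufficiently large time. While this holds,
$\dot\alpha\ge-\alpha/t$. The inequality $\alpha>\zeta$ then persists, because
$\dot\alpha>\dot\zeta$ whenever $\alpha=\zeta>0$. It follows that
$\alpha\ge c/t$, contradicting $\alpha\le Cf_{u^*}(\phi_t)=o(t^{-2})$. Thus
$\alpha\le\zeta$ for all large $t$. Then
$\dot\zeta\le-(2\lambda-o(1))\zeta$, and the claim follows by integration.
\end{proof}

Put $\gamma=\lambda/2$. Let $\mathcal B$ be the Banach space of continuous paths
$y:[0,\infty)\to\R^D$ with finite norm $\sup_te^{\gamma t}\|y_t\|$, and let
$\mathcal B^1$ be the space of paths with $y,\dot y\in\mathcal B$. The next
lemma attaches a candidate limit $p$ to every nearby teacher and starting point,
whether or not their flow converges quickly.

\begin{lemma}\label{chart}
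For $(u,z)$ near $(u^*,w^*)$, the system
\begin{equation}\label{system}
(I-P)\nabla f_u(p)=0,\qquad p+y_0=z,\qquad
\dot y_t=-\nabla f_u(p+y_t)+\nabla f_u(p)
\end{equation}
has a unique solution $(p,y)$ in a fixed neighborhood of $(w^*,0)$ in
$\R^D\times\mathcal B^1$. The solution is analytic in $(u,z)$, and
$\partial_zp(u^*,w^*)=P$.
\end{lemma}

\begin{proof}
We have
$\nabla f_u(p+y)-\nabla f_u(p)=\int_0^1Hf_u(p+\tau y)y\,d\tau$. Expanding the
Hessian in its power series at $(u^*,w^*)$ shows that this is an analytic
$\mathcal B$-valued function of $(u,p,y)$ near $(u^*,w^*,0)$. So \eqref{system}
is an analytic equation with values in
$\operatorname{ran}H\times\R^D\times\mathcal B$. Its derivative in $(p,y)$ at
the base point is
\[
(p,y)\longmapsto(Hp,\ p+y_0,\ \dot y+Hy).
\]
This operator is invertible. Indeed, given a value $(a,b,g)$, the first
component determines $(I-P)p$, and the third forces
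$Py_t=-\int_t^\infty Pg_\tau\,d\tau$. The second then determines $Pp$ and
$(I-P)y_0$. Variation of constants gives $(I-P)y$, which belongs to
$\mathcal B^1$ because $\gamma<\lambda$. The analytic implicit function theorem
now applies. For the value $(0,b,0)$ we get $p=Pb$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(a)]
Let $F_k$ be the closed invariant set of teachers that satisfy \eqref{rate} for
the $k$th run. Let $U_k$ be the set of teachers near which
$\lim_t\phi_t(u,w_0^k)$ exists, has zero risk, and is analytic in $u\in\Theta$.
Each $U_k$ is open and invariant. We show that these sets are orderable and that
they cover $\Theta$.

\smallskip\noindent\emph{Step 1: $U_k$ is orderable.}
Let $\omega_i(u)$ be the first-layer rows of the limit. For a connected
component $\mathcal C$ of $U_k$, put
\[
I_j(\mathcal C)=\{i:\ \omega_i\not\equiv0\text{ and }
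\omega_i\wedge u_j\equiv0\text{ on }\mathcal C\}.
\]
Finitely many zero sets of nonzero analytic functions cannot cover
$\mathcal C$, so $I_j(\mathcal C)$ is nonempty by Lemma \ref{ident}(a). The sets
$I_1(\mathcal C),\dots,I_m(\mathcal C)$ are disjoint, since no two $u_j$ are
parallel. The limit is invariant, so permuting the teacher's neurons permutes
these sets. Hence $U_k$ is the disjoint union of the translates of the open set
formed by the components with $\min I_1<\dots<\min I_m$.

\smallskip\noindent\emph{Step 2: candidate limits.}
Fix $u^*\in\Theta$, and use an analytic chart of $\Theta$ around $u^*$. Consider
a $k$ with $u^*\in F_k$, and write $\phi_t(u)=\phi_t(u,w_0^k)$. By Lemma
\ref{fast}, $\phi_t(u^*)$ converges to a zero $w^*$, and the path
$\phi_{T+\cdot}(u^*)-w^*$ tends to zero in $\mathcal B^1$ as $T\to\infty$. Fix a
large $T$, and let $(p(u),y(u))$ solve \eqref{system} with $z=\phi_T(u)$. This
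pair is analytic near $u^*$, and $p(u^*)=w^*$ by uniqueness. Define the analytic
functions
\[
A_k(u)=f_u(p(u)),\qquad A_k'(u)=\|\nabla f_u(p(u))\|^2.
\]
Wherever $A_k'(u)=0$, the path $p+y$ solves the gradient flow equation, so
$\phi_t(u)\to p(u)$. In particular, if $A_k$ vanishes identically near $u^*$,
then so does $A_k'$, and $u^*\in U_k$.

Suppose, for a contradiction, that none of the functions $A_k$ with
$u^*\in F_k$ vanishes identically. Choose a direction $\xi$ such that each
$A_k$ and $A_k'$ that is not identically zero remains so on the line
$u=u^*+s\xi$. We claim that, for small $s>0$, this teacher belongs to no $F_k$.
If $u^*\notin F_k$, this holds because $F_k$ is closed. If $u^*\in F_k$ and
$A_k'\equiv0$, it holds because the risk converges to $A_k(u)>0$.

\smallskip\noindent\emph{Step 3: a nonzero defect forces slow convergence.}
In the remaining case, put $\epsilon=\|\nabla f_u(p(u))\|$. There is an integer
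$n$ such that, for small $s>0$,
\[
cs^n\le\epsilon\le Cs,\qquad\|p-w^*\|\le Cs,\qquad\|y_t\|\le Ce^{-\gamma t}.
\]
The error $r_t=\phi_{T+t}(u)-p-y_t$ satisfies $r_0=0$ and
\[
\dot r=-\big(\nabla f_u(p+y+r)-\nabla f_u(p+y)\big)-\nabla f_u(p).
\]
While $\|r\|\le s^{1/2}$, the Hessian on the segment from $p+y$ to $p+y+r$ is
within $C(s^{1/2}+e^{-\gamma t})$ of $H\succeq0$. Therefore
\[
\frac{d}{dt}\|r_t\|\le\epsilon+C\big(s^{1/2}+e^{-\gamma t}\big)\|r_t\|.
\]
Let $t_s=s^{-1/3}$. For $t\le t_s$, Gronwall's inequality gives
$\|r_t\|\le C\epsilon t\le Cs^{2/3}$, so the restriction $\|r\|\le s^{1/2}$
holds throughout $[0,t_s]$ when $s$ is small. Also
$\|y_{t_s}\|\le\epsilon$. The point $\bar w=\phi_{T+t_s}(u)$ thus satisfies
$\|\bar w-p\|\le C\epsilon t_s$.

On the segment from $p$ to $\bar w$, the Hessian is within $Cs^{2/3}$ of $H$.
Since $PH=0$ and $P\nabla f_u(p)=\nabla f_u(p)$, we get
\[
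\|P\nabla f_u(\bar w)\|\ge\epsilon-Cs^{2/3}\epsilon t_s\ge\epsilon/2.
\]
By \eqref{bounds}, $f_u(\bar w)\ge cs^{2n}=ct_s^{-6n}$, which exceeds
$\psi(T+t_s)$ for small $s$. This proves the claim of Step 2, and contradicts
the assumption that the $F_k$ cover $\Theta$. Hence $u^*$ belongs to some
$U_k$, and $R\ge\gen(\Theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(b)]
Write $z_i=(a_i,\omega_i,c_i)$ for the $i$th neuron. Call a zero of $f_u$
\emph{doubled} if, for some $j$, two different neurons have
$(\omega_i,c_i)\in\{\pm(u_j,0)\}$. \citet{Sus} proved that the constant $1$ and
functions $\tanh(\omega\cdot x+c)$ with $\omega\ne0$ are linearly independent
when no two of the pairs $(\omega,c)$ agree up to sign. Hence, at a zero that is
not doubled,
\begin{equation}\label{copy}
\text{for every $j$ there is $i$ with }z_i=\pm(1,u_j,0).
\end{equation}

\smallskip\noindent\emph{Step 1: fast convergence to a doubled zero is
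exceptional.}
Fix $u$. Let $N_u$ be the set of initializations whose flow has risk $o(t^{-2})$
and a doubled limit. We show that $N_u$ is a null set.

Let $w^*$ be a doubled zero, and let $p(z)=p(u,z)$ be the map of Lemma
\ref{chart} on a ball around $w^*$. Suppose that neurons $i$ and $i'$ form a
doubled pair at $w^*$. Both $\partial\beta/\partial c_i$ and
$\partial\beta/\partial c_{i'}$ are multiples of $\tanh'(u_j\cdot x)$. So
$\ker H$ contains a nonzero vector supported on these two coordinates. Since
$\partial_zp=P$ at $w^*$, the coordinates $(c_i,c_{i'})$ of $p(z)$ form a
nonconstant analytic map, which vanishes only on a null set. Let $Z$ be the
union of these null sets over all pairs doubled at $w^*$.

Consider a flow from $N_u$ whose limit $w'$ is close to $w^*$ and has a Hessian
of the same rank. The positive eigenvalues at $w'$ exceed $\gamma$. By Lemma
\ref{fast} and uniqueness in Lemma \ref{chart}, $p(\phi_T)=w'$ for all large
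integers $T$. Every pair doubled at $w'$ is also doubled at $w^*$, so
$\phi_T\in Z$. The time-$T$ map of the flow is a local diffeomorphism, so these
initializations form a null set. For each rank, countably many such
neighborhoods cover the doubled zeros of that rank. Thus $N_u$ is null.

The set $\{(u,w_0):w_0\in N_u\}$ is Borel. By Fubini's theorem, almost every
$w_0$ satisfies $w_0\notin N_u$ for almost every $u\in\Theta$. Almost every
$w_0$ also has $z_i\ne\pm z_{i'}$ for all $i\ne i'$. We assume that each $w_0^k$
has both properties.

\smallskip\noindent\emph{Step 2: neurons do not merge.}
Let $u\in F_k$, with $F_k$ as in part (a). All neurons solve the same equation,
\[
\dot z=-2\,\E\big[(\beta(\phi_t,X)-h_u(X))\,
\nabla_z\big(a\tanh(\omega\cdot X+c)\big)\big],\qquad z=(a,\omega,c).
\]
The right side is odd in $z$. On bounded sets its Lipschitz constant is at most
$C\sqrt{f_u(\phi_t)}$, which is integrable by Lemma \ref{fast}. By Gronwall's
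inequality, $\|z_i\pm z_{i'}\|$ stays bounded away from zero. The limit
therefore has $z_i\ne\pm z_{i'}$ for all $i\ne i'$.

\smallskip\noindent\emph{Step 3: ordering the teacher.}
Let $C_k$ be the closure in $\Theta$ of the interior of $F_k$. The boundaries of
the $F_k$ are nowhere dense, so the sets $C_k$ cover $\Theta$. By \eqref{length}
and \eqref{rate}, the $k$th flow converges uniformly on $F_k$, and its limit is
continuous there. By Step 1, the limit satisfies \eqref{copy} on a dense subset
of $C_k$, and hence on all of $C_k$.

By Step 2, the index $i=i_j(u)$ in \eqref{copy} is unique. Its level sets form a
finite closed partition of $C_k$, so it is locally constant. The indices
$i_1(u),\dots,i_m(u)$ are distinct. Therefore $C_k$ is the disjoint union of the
translates of the closed set
\[
K=\{u\in C_k:i_1(u)<\dots<i_m(u)\}.
\]
The points of $\Theta$ that are strictly closer to $K$ than to any other
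translate of $K$ form an open set. It contains $K$, and its translates are
disjoint. So each nonempty $C_k$ lies in an orderable open set, and
$R\ge\gen(\Theta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Fix $u$ and $T$, and stop \eqref{sde} when $\|w_t-\phi_t\|$ first reaches one.
Until then $\sigma_u$ is bounded and $\nabla f_u$ is Lipschitz. The inequalities
of Doob and Gronwall show that $\sup_{t\le T}\|w_t-\phi_t\|\to0$ in probability
as $\eta\to0$. Part (a) now follows from Theorem \ref{t1} with $R=1$ and Lemma
\ref{genus}(a), after halving $\epsilon$.

For (b), let $\psi(t)=\max_{u\in\mathcal O}f_u(\phi_t(u,w_0))$. Since
$\gen(\mathcal O)\ge2$, Theorem \ref{t2}(a) with $R=1$ gives $\kappa$ and
$t_n\to\infty$ such that $\psi(t_n)>t_n^{-\kappa}$. Take $u^n$ to attain the
maximum at time $t_n$. The last assertion follows in the same way from Theorem
\ref{t2}(b).
\end{proof}

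\end{document}
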